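# Sharp Limits for Functional Convex Averaging of Random Curves With Shoulders Under Warping-Invariant Synchronization

Claude

*Autonomous unpublished manuscript*

Short title. Limits of Functional Convex Averaging.

## Abstract

Liu and Müller (2004) showed that the functional convex average of $n$ time-warped curves converges uniformly at rate $n^{-1/2}$ if the synchronizing maps are regular enough. We determine how far this extends to derivatives when synchronization is invariant, meaning that it removes every smooth time warp. We consider smooth, fully observed curves that may have a nearly flat inflection point, or shoulder, of random slope and height. Examples are Gaussian processes with full support and random mixtures of two Gaussian peaks.

For every invariant method whose convex mean is continuously differentiable and constant on no interval, the derivative of the average has $L^q$ error at least of order $n^{-3/(2q)}$, with probability bounded away from zero. The root-$n$ limit theorem therefore fails in the Sobolev space $W^{1,3}$, and the derivative is not uniformly consistent. Under almost-everywhere smoothness of the synchronizing maps, the second derivative has no integrable limit even in measure.

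For smooth finite-dimensional models whose only degeneracies are regular folds, one method attains these bounds: registering each curve to the polynomial with the same extreme values. It gives a limit theorem in $W^{1,q}$ for all $q<3$, the rate $n^{-3/(2q)}$ for $q\ge3$, and a pointwise Cauchy limit for the unnormalized error of the second derivative.

Key words: Cauchy limit, curve registration, fold, functional data analysis, invariance, lower bound, weak convergence.

## 1. Introduction

Average curves are often differentiated. In studies of growth or movement, velocity and acceleration carry much of the scientific information, and cross-sectional averaging blurs them. It is thus of interest whether the derivatives of a registered average estimate those of its target.

Liu and Müller (2004) represent each curve by a time transformation and an amplitude function, and average the two separately. They propose this as a framework for almost any registration method, and prove a limit theorem in the supremum norm under a second moment condition on increments. Their simulations show that a misspecified synchronizing map can do worse than no registration.

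A natural protection is to require that warping a curve should not change its amplitude function. Such invariance is central to elastic registration (Srivastava, Wu, Kurtek, Klassen and Marron 2011). It holds for the structural expectation of monotone curves (Dupuy, Loubes and Maza 2011) and for registration by local variation, for which Chakraborty and Panaretos (2021) proved weak convergence under amplitude variation of rank one. For distribution functions, Petersen, Liu and Divani (2021) obtained inference at the level of densities by placing regularity conditions on the random quantile densities. We know of no earlier lower bound for derivatives that covers all invariant methods.

We show that the regularity of invariant time transformations cannot be freely assumed. An invariant amplitude function sees only the extreme values of a curve, so it cannot slow down at a shoulder. The time transformation must speed up instead. The flattest shoulder among $n$ curves has slope of order $1/n$, and the resulting speed of order $n$ survives averaging. The use of singularities to find critical moment exponents is familiar from random optics (Berry 1977).

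Section 2 describes the model and polynomial synchronization, and section 3 gives examples. Section 4 contains the lower bounds and the matching limit theorems. Section 5 discusses their scope. Proofs are collected in the Appendix.

## 2. Invariant Synchronization and Convex Averages of Random Curves

Smooth means $C^\infty$. Let $\mathcal W$ be the set of smooth $f$ on $[0,1]$ with $f'(0)f'(1)\ne0$ and $f''\neq0$ at all zeros $x_1<\dots<x_k$ of $f'$. These zeros divide $[0,1]$ into *laps*. The *shape* of $f$ is
$$c(f)=(f(0),f(x_1),\dots,f(x_k),f(1)).$$
We write $C$ and $\kappa$ for large and small positive constants that may change between lines, $|B|$ for Lebesgue measure, and $[\,\cdot\,]_\beta$ for the Hölder seminorm. The norm of $W^{1,q}$ is $|g(0)|+\|g'\|_q$.

*2.1 Invariant Synchronizing Maps.* A *rule* measurably assigns to each $f\in\mathcal W$ an increasing homeomorphism $X_f$ of $[0,1]$. The amplitude function is $Y_f=f\circ X_f$. For i.i.d. curves $f_1,\dots,f_n$, let $\bar X,\bar Y$ be the sample means of these functions and $\mu_X,\mu_Y$ their expectations. The functional convex average and the functional convex mean are
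$$A_n=\bar Y\circ\bar X^{-1},\qquad m=\mu_Y\circ\mu_X^{-1}.$$
Both depend on the rule, and each rule is judged against its own target $m$. We consider two assumptions:

(B1) The rule is *invariant*: $Y_{f\circ h}=Y_f$ for every smooth increasing diffeomorphism $h$ of $[0,1]$.

(B2) Almost surely $X$ is absolutely continuous, and $Y$ is $C^2$ with $Y'\neq0$ on an open set of full measure.

*2.2 Polynomial Synchronization.* The following facts are classical; part (b) goes back to Davis (1957).

**Proposition 2.1** *(a) Curves $f,g\in\mathcal W$ have the same shape if and only if $g=f\circ h$ for a smooth increasing diffeomorphism $h$, which is then unique. (b) Each shape $c$ with $k$ interior extrema is the shape of exactly one polynomial $P_c\in\mathcal W$ of degree $k+1$, and $P_c$ depends smoothly on $c$.*

Thus (B1) says that $Y_f$ depends only on $c(f)$. We define *polynomial synchronization* by $Y_f=P_{c(f)}$. This rule has no tuning parameter and satisfies (B1) and (B2). Registration to a linear space of functions was proposed by Kneip and Ramsay (2008).

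*2.3 Shoulders and Folds.* The lower bounds require that the height and slope of a shoulder can vary while the shape stays fixed.

(C1) $E(|f(0)|+\int|f'|)<\infty$, and the law of $f$ dominates a positive multiple of the law of a random curve $g$ of the following form. It is a function of independent variables $W,y,a$, with $y$ uniform on an open interval $I$ and $a$ uniform on $(0,a_0)$. Its shape depends only on $W$. For fixed $j,r_0,L$ and $s=\pm1$, its $j$th lap contains an interval $[z-r_0,z+r_0]$ on which $1/L\le sg'''\le L$, and
$$g(z)=y,\qquad sg'(z)=a,\qquad g''(z)=0.$$

For the upper bounds, let $F(\theta,x)$ be a smooth family of curves with $\theta$ in an open subset of $R^d$. Call $\theta$ a *regular fold* if the following hold:

- The curve $F(\theta,\cdot)$ has nonzero end slopes, nondegenerate critical points $x_1,\dots,x_k$, and one further critical point $z$, at which $F_{xx}=0\ne F_{xxx}$.
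- The $k+4$ vectors $\nabla_\theta F(\theta,x)$, $x\in\{0,x_1,\dots,x_k,1,z\}$, and $\nabla_\theta F_x(\theta,z)$ are linearly independent.

This is the generic way in which a peak appears or disappears.

(C2) $f=F(\theta,\cdot)$, where $\theta$ has a smooth density with compact support. Every point of the support gives a curve in $\mathcal W$ or is a regular fold.

## 3. Examples of Invariant Maps and of Curves With Shoulders

*3.1 Synchronizing Maps.* Synchronization by the area under $|f|$ is not invariant. The rule $X_f^{-1}(x)=\int_0^x|f'|/\int_0^1|f'|$ belongs to the family (18) of Liu and Müller and is the local variation rule of Chakraborty and Panaretos. It satisfies (B1) and (B2). However,
$$\int X_f'(t)^2\,dt=\int|f'|\int|f'|^{-1}=\infty$$
whenever $f$ has an interior extremum. If this has positive probability, Fatou's lemma shows that the hypotheses (H1)–(H3) of Liu and Müller fail. Theorem 4.2 implies that polynomial synchronization satisfies them under (C2).

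*3.2 Random Curves.* Liu and Müller illustrate their calculus with sums of two Gaussian peaks,
$$F(\theta,x)=\sum_{i=1}^2\beta_i\exp\{-(x-\xi_i)^2/(2\omega_i^2)\},\qquad \theta=(\beta_i,\xi_i,\omega_i)_{i=1,2}.\tag{1}$$

**Proposition 3.1** *(a) If (C2) holds and the density is positive at a regular fold, then (C1) holds.*

*(b) A Gaussian process with smooth paths and full support in $C^4[0,1]$ lies in $\mathcal W$ almost surely and satisfies (C1).*

*(c) The family (1) has a regular fold with $F_x(\theta,0)>0$. Every smooth density supported close enough to it satisfies (C2).*

Part (b) covers the squared exponential covariance with any smooth mean function.

## 4. Lower Bounds and Asymptotics

*4.1 Lower Bounds for All Invariant Rules.* The first bound needs no smoothness of the rule.

**Theorem 4.1** *Assume (B1), (C1), and that $m$ is constant on no interval.*

*(a) If $m\in C^1(0,1)$, there is $\kappa\in(0,1)$ such that for all large $n$, with probability at least $\kappa$, some interval $[x,x+h]$ satisfies*
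$$\kappa n^{-3/2}\le h\le2\kappa n^{-3/2},\qquad |(A_n-m)(x+h)-(A_n-m)(x)|\ge\kappa h.\tag{2}$$
*On this event, for $1\le q\le\infty$ and $0<\beta\le1$,*
$$\|A_n'-m'\|_q\ge\kappa^2n^{-3/(2q)},\qquad[A_n-m]_\beta\ge\kappa^2n^{-3(1-\beta)/2}.\tag{3}$$
*The sequence $\sqrt n(A_n-m)$ is not tight in $W^{1,q}$ for any $q\ge3$.*

*(b) If (B2) holds, then $E\int X'(t)^{5/2}dt=\infty$, and there is $\kappa>0$ with*
$$\liminf_{n\to\infty}E\,\big|\{x:|A_n''(x)|>M\}\big|\ge\kappa/M\quad\text{for all }M\ge1.\tag{4}$$
*Hence $A_n''$ does not converge in measure to any integrable function.*

*4.2 Asymptotic Properties of Polynomial Synchronization.* Let $(G_X,G_Y)$ be the centered Gaussian process with the covariance of $(X,Y)$.

**Theorem 4.2** *Assume (C2) and polynomial synchronization. Then $\mu_X,\mu_Y,m$ are smooth on $[0,1]$, $\mu_X'>0$, and $\sup_tP(X'(t)>u)\le Cu^{-5/2}$. For $1\le q<3$,*
$$\sqrt n(A_n-m)\Rightarrow G_Y\circ\mu_X^{-1}-m'\cdot G_X\circ\mu_X^{-1}\quad\text{in }W^{1,q}.\tag{5}$$
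*For $3\le q\le\infty$, $\|A_n'-m'\|_q=O_p(n^{-3/(2q)})$.*

The December 2003 manuscript of Liu and Müller prints a plus sign in the limit process. Inverting $\bar X$ produces the minus sign in (5).

**Theorem 4.3** *Assume (C2) and polynomial synchronization. For each $x\in(0,1)$,*
$$A_n''(x)-m''(x)\xrightarrow{\mathcal D}\gamma(x)Z,$$
*where $Z$ is standard Cauchy and $\gamma\geq0$ is the bounded function in (13). If $m$ is not constant and the density of $\theta$ is positive at a regular fold, then $\gamma>0$ on some interval.*

Under (C2) and polynomial synchronization, $\mu_Y$ is a polynomial, so a nonconstant $m$ is constant on no interval. This is the case in Proposition 3.1(c), where $\mu_Y'(0)>0$. Since $[g]_{1-1/q}\le\|g'\|_q$, the upper and lower bounds combine as follows.

**Corollary 4.1** *Assume (C2) with a density that is positive at a regular fold, and suppose the convex mean under polynomial synchronization is not constant. Among invariant rules whose convex mean is $C^1$ and constant on no interval, the optimal rate for $A_n-m$ is $n^{-3/(2q)}$ in $W^{1,q}$, $3\le q\le\infty$, and $n^{-3(1-\beta)/2}$ in $[\,\cdot\,]_\beta$, $2/3\le\beta\le1$. Polynomial synchronization attains all these rates.*

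In this setting Theorems 4.2 and 4.3 also show that the moment exponent $5/2$ and the order $1/M$ in (4) are sharp. One might try to repair $A_n''$ by smoothing, but no estimator restores the parametric rate uniformly.

**Proposition 4.1** *In Theorem 4.3 let $\gamma(x)>0$, and let $\alpha>0$. Consider the smooth densities for $\theta$ that have the given support and lie within $C^\alpha$ distance one of the given density. For large $n$, every estimator of $m''(x)$ has, under one of these densities, an error of at least $\kappa n^{-3\alpha/(6\alpha+5)}$ with probability at least $\kappa$.*

## 5. Discussion and Conclusions

When shoulders of random height occur, complete removal of time warping limits the smoothness with which the convex average converges. In the setting of Corollary 4.1, the root-$n$ rate extends to Hölder exponent $2/3$ and no further. This happens with smooth, noise-free curves and a smooth target.

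The lower bounds concern invariant rules that act on one curve at a time, with arithmetic averaging of the time transformations. They do not cover penalized or area-under-the-curve registration, or other means of warping functions. The upper bounds are proved only under (C2), so their attainment for the Gaussian processes of Proposition 3.1(b) is left open. We do not claim that the exponent in Proposition 4.1 is optimal.

## APPENDIX

We use two known results.

*Normal forms* (Hörmander 1983, Theorem 7.5.13). Near a nondegenerate critical point, a smooth family can be written as $F=y(\theta)\pm u^2$. Near a critical point with $F_{xx}=0\neq F_{xxx}$, it can be written as
$$F=y(\theta)+s\{u^3+a(\theta)u\},\qquad s=\operatorname{sign}F_{xxx}.\tag{6}$$
Here $y$, $a$ and $u=u(\theta,x)$ are smooth, $u_x>0$, and $u$ and $a$ vanish at the base point.

*Prescribed critical values* (Bonifant, Milnor and Sutherland 2021, Lemma 3.2, following Douady and Sentenac). Consider polynomials whose derivative is monic with only real zeros, of fixed multiplicities. The map from the gaps between consecutive distinct zeros to the absolute differences of the critical values is a diffeomorphism of the open positive orthant.

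**Proof of Proposition 2.1.** (a) Warping preserves shape. Conversely, $h$ must equal $f^{-1}\circ g$ on each lap. Near matching critical points, $f=y\pm u^2$ and $g=y\pm v^2$, so $h=u^{-1}\circ v$ is smooth with $h'>0$.

(b) The case $k=0$ is linear. Otherwise the critical values determine the polynomial up to an increasing affine change of variable. Each outer lap reaches the prescribed end value exactly once, with nonzero slope, and this fixes the change of variable smoothly. The same construction works with a double critical point. ∎

**Proof of Proposition 3.1.** For $f$ near a fold curve in $C^4$, let $z(f)$ be the zero of $f''$ near $z$. Let $c$ list the values at the endpoints and at the continuations of $x_1,\dots,x_k$. Put
$$\Psi(f)=(c,\ f(z(f)),\ sf'(z(f)))=(c,y,a).$$
This map is $C^1$, and $f$ has shape $c$ when $a>0$. At the fold curve, the differential of $\Psi$ evaluates a perturbation at $0,x_1,\dots,x_k,1,z$, and $s$ times its derivative at $z$.

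(a) By linear independence, $(c,y,a)$ extends to local coordinates for $\theta$. The density is bounded below on a coordinate box. Let $W$ consist of all coordinates except $y$ and $a$.

(b) The variance of $f'(x)$ is continuous and positive, so $f\in\mathcal W$ almost surely by Bulinskaya's lemma (Azaïs and Wschebor 2009, Chapter 1). The moment condition follows from Fernique's theorem.

Use the fold curve $(x-1/2)^3$. The vector $\theta=(f(0),f(1),f(1/2),f'(1/2))$ is nondegenerate Gaussian, and regression gives $f=\sum\theta_ie_i+\zeta$ with fixed functions $e_i$ and $\zeta$ independent of $\theta$. At the fold curve $\partial\Psi/\partial\theta$ is the identity. For $\zeta$ near its value at that curve, $\theta\mapsto\Psi$ therefore maps a bounded open set diffeomorphically onto a fixed box, with bounded Jacobian. These $\zeta$ have positive probability by full support. Take $W=(\zeta,c)$.

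(c) Take $\omega_1=\omega_2=\omega$ and $0<\xi_1<\xi_2<1$ with $\xi_2-\xi_1>2\omega$. For positive $\beta_i$, the critical points lie in $(\xi_1,\xi_2)$ and solve
$$\log\frac{\beta_2}{\beta_1}=\log\frac{x-\xi_1}{\xi_2-x}+\frac{(x-\xi_2)^2-(x-\xi_1)^2}{2\omega^2}.$$
The right side runs from $-\infty$ to $\infty$ and has exactly two critical points, both nondegenerate. Setting the left side equal to its local maximum gives one double and one simple zero of $F_x$.

The parameter derivatives span the functions $x^l\exp\{(2\xi_ix-x^2)/(2\omega^2)\}$, $l\le2$, $i=1,2$. By Rolle's theorem, a nontrivial combination of these six has at most five zeros counted with multiplicity. The five required evaluations are thus independent. Nearby parameters give curves in $\mathcal W$ or regular folds, by continuity. ∎

**Proof of Theorem 4.1.** Changing signs, assume $s=1$. Generate the sample from a mixture with the law of $g$ as one component. By (B1), $Y_g$ depends only on $W$.

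*Part (a).* Let $\tau(W,y)$ be the time in lap $j$ at which $Y_g=y$. It is continuous and strictly increasing in $y$, and $\{m'\neq0\}$ is open and dense. Considering intervals with rational endpoints, we find intervals $I'\subset I$ and $J$, constants $\delta,\eta>0$, and a set $G$ with $P(W\in G)>0$, such that:

- $|m'|\ge\delta$ on $J$;
- for $W\in G$ and $y\in I'$, the point $\mu_X(\tau(W,y))$ is at distance at least $\eta$ from the complement of $J$;
- the total variation of $g$ is bounded on $G$.

Let $I''$ be the middle third of $I'$, and put $\sigma^2=\epsilon/n$. Let $\mathcal E_i$ be the event that curve $i$ comes from the component $g$ with $W\in G$, $y\in I''$ and $a\le\sigma^2$. Then $P(\mathcal E_i)=\kappa_1\epsilon/n$. Let $\mathcal D_i$ be the event that no other $\mathcal E_l$ occurs and
$$\Big\|\frac1n\sum_{l\ne i}X_l-\mu_X\Big\|_\infty\le\frac\eta2,\qquad\frac1n\sum_{l\ne i}\int|f_l'|\le1+E\int|f'|.$$
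It is independent of curve $i$. By the law of large numbers and monotonicity of the $X_l$, we have $P(\mathcal D_i)\ge1/2$ for small $\epsilon$ and large $n$.

On $\mathcal E_i\cap\mathcal D_i$, put $T=X_i^{-1}([z-\sigma,z+\sigma])$ and $B=\bar X(T)$. Taylor's formula gives
$$|Y_i(t)-y|\le(1+L)\sigma^3,\qquad t\in T.\tag{7}$$
Hence $B\subset J$ for large $n$. Curve $i$ alone contributes $2\sigma/n$ to the length of $B$.

The measure $\nu=n^{-1}\sum_l|dY_l|$ has bounded mass and does not depend on the height $y$ of this shoulder. By (7), a fixed $t$ belongs to $T$ only for a set of $y$ of length $O(\sigma^3)$. Averaging over $y$ thus gives $E\nu(T)\le C_1\sigma^3$, with $C_1$ free of $\epsilon$. With conditional probability at least $1/2$, the absolute increment of $A_n$ across $B$ is at most
$$\nu(T)\le2C_1\sigma^3\le C_1\epsilon|B|.$$
Choose $\epsilon\le\delta/(2C_1)$. The absolute increment of $A_n-m$ is then at least $\delta|B|/2$, while $|B|\ge2\epsilon^{1/2}n^{-3/2}$. Cutting $B$ into equal pieces of the required length gives one that satisfies (2). The events $\mathcal E_i\cap\mathcal D_i$ are disjoint, so the total probability is at least $\kappa_1\epsilon/4$.

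Hölder's inequality gives (3). It also shows that $|\sqrt n(A_n'-m')|^3$ has integral at least $\kappa^4$ over an interval of vanishing length. Compact subsets of $L^3$ have uniformly integrable cubes, so tightness fails for $q=3$, and hence for $q>3$.

*Part (b).* Average over $y$ in (7) as above, with Lebesgue measure in place of $\nu$. For all small $\sigma$, a single curve has $|T|\le C\sigma^3$ with probability at least $\kappa\sigma^2$. Jensen's inequality then gives
$$\int X'^{5/2}\ge(2\sigma)^{5/2}|T|^{-3/2}\ge\kappa\sigma^{-2}.$$
This tail bound makes the expectation infinite.

For almost every $t$, almost surely, $X$ is $C^2$ near $t$ with $X'(t)>0$, and
$$A_n''(\bar X(t))=\Delta/\bar X'(t)^3,\qquad\Delta=(\bar Y''\bar X'-\bar Y'\bar X'')(t).\tag{8}$$
Also $\mu_Y$ is absolutely continuous, with $\mu_Y'=EY'$ almost everywhere. Some fixed interval of times lies, with positive probability, in lap $j$ of $Y_g$ and in $Y_g^{-1}(I)$. Since $\mu_Y$ is not constant there, we find a set $T_1$ of positive measure and a constant $K$ with the following properties. For $t\in T_1$ we have $1/K\le EX'(t)\le K$ and $|EY'(t)|\ge1/K$, and the event
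$$G_t=\{t\text{ is in lap }j,\ \operatorname{dist}(Y_g(t),I^c)\ge1/K,\ 1/K\le Y_g'(t)\le K\}$$
has probability at least $1/K$.

Fix $t\in T_1$, and put $\sigma^5=\epsilon/(Mn)$ and $L_1=2+2L$. Given $W$ in $G_t$, define four equally likely boxes for $(a,y)$ by
$$a\in[\sigma^2,2\sigma^2]\ \text{(low)}\quad\text{or}\quad a\in[L_1\sigma^2,(L_1+1)\sigma^2]\ \text{(high)},\qquad Y_g(t)-y\in\pm[\sigma^3,2\sigma^3].$$
Let $v_l=g^{(l)}(X_g(t))$. On all boxes, $|X_g(t)-z|\le2\sigma$, $v_1\ge a$, and $v_2$ has the sign of $Y_g(t)-y$. On low boxes $g'\le L_1\sigma^2$ between $z$ and $X_g(t)$, so $|X_g(t)-z|\ge\sigma/L_1$ and
$$|v_2|/v_1^3\ge\sigma^{-5}/(LL_1^4).$$
Moreover, every value of $1/v_1$ on a low box is at least every value on a high box.

Now let $\mathcal E_i$ be the event that curve $i$ comes from $g$, satisfies $G_t$, and falls in a box. Its probability lies between $\kappa\sigma^5$ and $C\sigma^5$. Let $\mathcal D_i$ be the event that no other $\mathcal E_l$ occurs and
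$$\frac1{2K}\le\frac1n\sum_{l\ne i}X_l'(t)\le2K,\qquad\Big|\frac1n\sum_{l\ne i}Y_l'(t)\Big|\ge\frac1{2K}.$$
Again $P(\mathcal D_i)\ge1/2$ for small $\epsilon$ and large $n$. On $\mathcal E_i\cap\mathcal D_i$ we eventually have $\bar X'(t)\le3K$ and $|\bar Y'(t)|\ge1/(3K)$, because $n\sigma^2\to\infty$.

From $X_i'=Y_i'/v_1$ and $X_i''=Y_i''/v_1-Y_i'^2v_2/v_1^3$ we obtain
$$\Delta=\Delta_0+\Delta_1/v_1+\Delta_2v_2/v_1^3,\qquad|\Delta_2|=|\bar Y'|Y_i'^2/n\ge\kappa/n.$$
The three coefficients depend only on $W$ and the other curves. Take the low box on which $\Delta_2v_2$ has the sign of $\Delta_1$ (either one if $\Delta_1=0$), and the high box on which it has the opposite sign. Both variable terms then change in the same direction between the boxes, so the two ranges of $\Delta$ are separated by a gap of at least $\kappa/(n\sigma^5)=\kappa M/\epsilon$.

For small $\epsilon$, it follows that $|\Delta|>(3K)^3M$ throughout one of the boxes. Summing over $i$ gives, for large $n$,
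$$P\{|A_n''(\bar X(t))|>M,\ \bar X'(t)\ge1/(2K)\}\ge nP(\mathcal E_1)/8\ge\kappa/M.$$
The substitution $x=\bar X(t)$ and Fatou's lemma yield (4). An integrable limit in measure would make the left side of (4) $o(1/M)$. ∎

The remaining proofs use local coordinates. By a finite smooth partition of unity, split the law in (C2) into components supported in small charts, each centered at a curve in $\mathcal W$ or at a regular fold. We regard the chart as part of each random draw.

In a fold chart, let $y,a$ now be as in (6), and let $c$ list the end values and the nondegenerate critical values that continue those of the center. At the center, $\nabla y=\nabla_\theta F(\theta,z)$ and $su_x\nabla a=\nabla_\theta F_x(\theta,z)$. We may therefore use coordinates $\theta=(w,y,a)$, with $c$ part of $w$. Let $\rho(w,y,a)$ be the density of the component, including its weight.

Call a curve *shouldered* if it comes from a fold chart and has $a>0$. It then has $Y=P_c$. Let $\tau$ be the time in the lap of the shoulder at which $P_c=y$; note that $sP_c'(\tau)>0$. Let $H(\theta,\cdot)$ invert $u(\theta,\cdot)$, and let $U(a,\cdot)$ invert $u\mapsto u^3+au$. Choose a short open interval $N$ centered at the central value of $\tau$, and then a chart so small that $\tau$ stays in the middle third of $N$. By (6),
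$$X(t)=H(\theta,U(a,b)),\qquad b=s\{P_c(t)-y\},\qquad t\in N.\tag{9}$$
Put $r(t)=(a^{3/2}+|t-\tau|)^{1/3}$ for shouldered curves and $r(t)=1$ for all others. Let $\mathcal B_\epsilon$ be the event that the curve is shouldered with $a\le\epsilon$.

**Lemma A.1** *Under (C2) and polynomial synchronization, $Y$ has bounded degree and coefficients, and uniformly in $t$,*
$$X'\ge\kappa,\qquad|X^{(l)}|\le Cr^{1-3l}\ \ (l=1,2,3),\qquad P(r\le u)\le Cu^5,\qquad P(\mathcal B_\epsilon)\le C\epsilon.\tag{10}$$
*Further, $\mu_X$ is smooth and $\mu_X^{(l)}(t)=\lim_{\epsilon\to0}E[X^{(l)}(t);\mathcal B_\epsilon^c]$.*

*Proof.* In a chart centered in $\mathcal W$, the proof of Proposition 2.1(a), with parameters, shows that $X$ is jointly smooth in $(\theta,t)$ with $X'>0$.

Next consider $a<0$ in a fold chart. Choose a polynomial of degree $k+3$ with the same end values, critical values and multiplicities as the central curve. By Hermite interpolation, it is a regular fold of the family of all polynomials of degree at most $k+3$. That family thus has local coordinates $(c,y,a)$. For $a<0$, the polynomial with these coordinates has the shape of $F(\theta,\cdot)$, so it equals $Y$. The two families have identical normal forms, and near each critical point $X$ is the change between their coordinates $u$. Hence $X$ extends smoothly to $a=0$, with $X'>0$.

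For shouldered curves, $X$ likewise extends smoothly to $a=0$, with $X'>0$, for $t$ outside the middle half of $N$. On $N$, use (9). The function $U$ is smooth on $\{a\ge0\}\setminus\{(0,0)\}$, and $U(\lambda^2a,\lambda^3b)=\lambda U(a,b)$. Also $U_b=1/(3U^2+a)$, and $|b|$ is comparable to $|t-\tau|$. These facts give the derivative bounds. The probability bounds hold because $(a,\tau)$ has a bounded density.

For $t\in N$, the contribution of a chart to $E[X(t);\mathcal B_\epsilon]$ is
$$\int_0^\epsilon\!\!\iint\rho(\theta_t)H(\theta_t,U(a,b))\,db\,dw\,da,\qquad\theta_t=(w,P_c(t)-sb,a).$$
The singular factor $U$ no longer involves $t$. This integral is therefore smooth in $t$, with each derivative $O(\epsilon)$. The same is clear outside the middle half of $N$. On $\mathcal B_\epsilon^c$ we may differentiate under the expectation, which completes the proof. ∎

**Proof of Theorem 4.2.** The first assertions follow from Lemma A.1. In particular $\sup_tEX'(t)^2<\infty$. It suffices to treat $q>2$.

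For $2<q<\infty$, a centered random element $V$ of $L^q$ satisfies the central limit theorem if $\int\{EV(t)^2\}^{q/2}dt<\infty$ and $u^2P(\|V\|_q>u)\to0$ (Pisier and Zinn 1978; Ledoux and Talagrand 1991, Chapter 10). By (10), shouldered curves have $\|X'\|_q^q\le Ca^{3/2-q}$. Thus
$$P(\|X'\|_q>u)=O(u^{-q/(q-3/2)}),$$
which is $o(u^{-2})$ for $q<3$. As $Y$ is bounded and finite-dimensional, $\sqrt n(\bar X-\mu_X,\bar Y-\mu_Y)\Rightarrow(G_X,G_Y)$ in $W^{1,q}\times W^{1,q}$ for such $q$.

For $3\le q<\infty$, replace $X'$ by $V=X'1\{\mathcal B_{\epsilon/n}^c\}$. This alters the sample with probability at most $C\epsilon$. It alters the mean by at most $C\epsilon/n$, since $X'(t)\le C|t-\tau|^{-2/3}$. Moreover
$$EV(t)^q\le C+C\int_{\epsilon/n}^\infty a^{3/2-q}da\le C_\epsilon n^{q-5/2}.$$
Rosenthal's inequality gives $E\|\bar V-EV\|_q^q\le C_\epsilon(n^{-q/2}+n^{-3/2})$. Hence $\|\bar X'-\mu_X'\|_q=O_p(n^{-3/(2q)})$.

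Now write $A_n-m=D_n\circ\bar X^{-1}$, where $D_n=\bar Y-m\circ\bar X$ and
$$D_n'=(\bar Y'-\mu_Y')-m'(\bar X)(\bar X'-\mu_X')-\{m'(\bar X)-m'(\mu_X)\}\mu_X'.\tag{11}$$
For warps with $h'\ge\kappa$, the operators $D\mapsto D\circ h^{-1}$ are uniformly bounded on $W^{1,q}$, because
$$\|(D\circ h^{-1})'\|_q^q=\int|D'|^qh'^{\,1-q}.$$
This proves the rate for $3\le q<\infty$. For $q=\infty$, note that $A_n'$ is bounded.

For $q<3$, (11) gives $\sqrt nD_n\Rightarrow G_Y-m'(\mu_X)G_X$. If $h\to\mu_X$ in $W^{1,q}$ with $h'\ge\kappa$, then $(h^{-1})'$ is bounded and
$$\|(h^{-1})'-(\mu_X^{-1})'\|_1=\int|1-(\mu_X^{-1})'(h)\,h'|\to0.$$
So $D\circ h^{-1}\to D\circ\mu_X^{-1}$ in $W^{1,q}$ for $D\in C^1$. By density and uniform boundedness, composition is jointly continuous at every $(D,\mu_X)$. The continuous mapping theorem gives (5). ∎

**Proof of Theorem 4.3.** *Step 1: deterministic times.* Define
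$$\Lambda_t(w)=H_u((w,P_c(t),0),0)\,P_c'(t)^2,\qquad\Gamma(t)=\sum\int\Lambda_t(w)\rho(w,P_c(t),0)\,dw,$$
where the sum runs over fold charts with $t\in N$. The function $\Gamma$ is continuous, as each term vanishes near the ends of its $N$. We claim that for any sequence $t_n\to t$,
$$\bar X''(t_n)-\mu_X''(t)\xrightarrow{\mathcal D}(2\pi/5)\Gamma(t)Z.\tag{12}$$

Let $S(t)=\Lambda_t(w)U_{bb}(a,b)$ for shouldered curves with $t\in N$, and $S(t)=0$ otherwise. Differentiating (9) shows that $R=X''-S$ satisfies $|R|\le Cr^{-4}$. By (10) the variables $R(t)$ are uniformly integrable, so $\bar R(t_n)-ER(t_n)\to0$ in probability.

The function $U_{bb}$ is odd in $b$, and the odd part of $\rho(\theta_t)$ is $O(|b|)$. Integrating $S(t)$ against this odd part, and summing over charts, gives an absolutely convergent and bounded integral $e(t)$. Lemma A.1 yields $\mu_X''=e+ER$. By dominated convergence, uniformly in $t$,
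$$nE\sin(\lambda S(t)/n)-\lambda e(t)\to0.$$

In the coordinates $u=U$ and $v=3u^2+a$, we have $U_{bb}=-6u/v^3$ and $da\,db=v\,du\,dv$. With $u_0^5=2/9$,
$$\big|\{(a,b):a>0,\ |U_{bb}|>1\}\big|=\int_0^{u_0}\{(6u)^{2/3}-9u^4\}\,du=\frac45.$$
By homogeneity, the area at level $p$ is $4/(5p)$. Substitute $a=n^{-2/5}a'$ and $b=n^{-3/5}b'$, which multiplies $U_{bb}$ by $n$. Dominated convergence, with bound $C\min(1,U_{bb}^2)$, gives
$$nE\{1-\cos(\lambda S(t_n)/n)\}\to\frac45|\lambda|\Gamma(t)\int_0^\infty\frac{1-\cos p}{p^2}\,dp=\frac{2\pi}5|\lambda|\Gamma(t).$$
Taking characteristic functions proves (12).

*Step 2: the random time.* Let $t_*=\mu_X^{-1}(x)$, $\hat t=\bar X^{-1}(x)$ and $\sigma=n^{-1/7}$. Call a curve *special* if $r(t_*)\le\sigma$. Draw a sample $f_i^*$ from the given law, and independently a sample $f_i^o$ from that law conditioned on not being special. Put $f_i=f_i^*$ if $f_i^*$ is special, and $f_i=f_i^o$ otherwise. The $f_i$ are i.i.d. with the given law.

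The time $\tilde t=(\bar X^o)^{-1}(x)$ is independent of the starred sample. There are $O_p(n\sigma^5)$ special curves, and $X'\ge\kappa$. Therefore
$$\hat t-\tilde t=O_p(\sigma^5),\qquad\tilde t-t_*=O_p(n^{-1/2})=o_p(\sigma^3).$$
We shall use that $r^3$ is 1-Lipschitz in $t$, and that (10) gives $E[r^{-p};r>u]\le Cu^{5-p}$ for $p>5$.

Fix $l\in\{1,2\}$. Let $Q$ and $Q^*$ be the contributions of nonspecial curves to $\bar X^{(l)}$ and $\bar X^{*(l)}$. They have the same law, and
$$E\sup_{|t-t_*|\le\sigma^3/2}|Q'(t)|\le C\sigma^{-3},\qquad\operatorname{var}Q(t_*)\le C/(n\sigma^5)\to0.$$
Hence $Q(\hat t)-Q^*(\tilde t)=o_p(1)$.

The special curves are common to both samples. With probability at least $1-C\epsilon^5$, all $r_i^*(\tilde t)$ exceed $\epsilon n^{-1/5}$. Since $\hat t-\tilde t=o_p(n^{-3/5})$, the contribution of the special curves then changes between these two times by at most
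$$C|\hat t-\tilde t|\,\frac1n\sum_ir_i^*(\tilde t)^{-8}=O_p(n^{-5/7+3/5})=o_p(1),$$
outside an event of vanishing probability. We conclude that $\bar X^{(l)}(\hat t)=\bar X^{*(l)}(\tilde t)+o_p(1)$.

Conditioning on $\tilde t$ shows that (12) holds at $\hat t$, with $t=t_*$. Bounded variances give $\bar X'(\hat t)\to\mu_X'(t_*)$ in probability. Also $\bar Y'$ and $\bar Y''$ converge uniformly. Now (8) gives the limit, with
$$\gamma(x)=\frac{2\pi}5\,\frac{|\mu_Y'(t_*)|}{\mu_X'(t_*)^3}\,\Gamma(t_*).\tag{13}$$
A fold of positive density makes $\Gamma$ positive on an interval. If $m$ is not constant, $\mu_Y'$ has finitely many zeros. This proves the last assertion. ∎

**Proof of Proposition 4.1.** Since $\gamma(x)>0$, we have $\mu_Y'(t_*)\ne0$, and some chart has $\rho(w_0,P_c(t_*),0)>0$. In this chart add to the density
$$\epsilon\sigma^{3\alpha}\chi(w)\,\psi(a/\sigma^2,b/\sigma^3),\qquad b=s\{P_c(t_*)-y\},\quad\sigma=n^{-1/(6\alpha+5)}.$$
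Here $\chi\ge0$ is a smooth bump near $w_0$. The smooth function $\psi$ has compact support in $\{a>0\}$, is odd in $b$, and satisfies $\int\psi U_{bb}\ne0$. The perturbation has integral zero and $C^\alpha$ norm $O(\epsilon)$, so it is admissible for small $\epsilon$. Its chi-squared divergence is $O(\sigma^{6\alpha+5})=O(1/n)$.

On its support $r(t)\ge\kappa\sigma$ for all $t$. Thus $\mu_X^{(l)}$ changes uniformly by $O(\sigma^{3\alpha+6-3l})$ for $l=1,2,3$. The functions $\mu_X,\mu_Y',\mu_Y''$ and the point $t_*$ change by $O(\sigma^{3\alpha+5})$. By the decomposition $X''=S+R$, the value of $\mu_X''$ at the original $t_*$ changes by
$$\epsilon\sigma^{3\alpha}\Big\{\int\Lambda_{t_*}\chi\int\psi U_{bb}+O(\sigma)\Big\}.$$
All other changes in the population version of (8) are $o(\sigma^{3\alpha})$. So $m''(x)$ moves by at least $\kappa\sigma^{3\alpha}$, while the two sample laws have bounded chi-squared divergence. Le Cam's two-point bound finishes the proof. ∎
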